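# Exact Complexity of Linearized Perturbed Augmented Lagrangian Methods with Constant Parameters for Lipschitz Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case iteration complexity of the linearized perturbed augmented Lagrangian method of El Bourkhissi, Necoara, Patrinos and Tran-Dinh for minimizing $f+g$ subject to $F(x)=0$. We assume that the data are globally Lipschitz, that $f$ and $F$ have Lipschitz derivatives, that the objective is bounded below, and that their regularity condition holds near the feasible set. The method starts from a feasible point with zero multiplier. It uses a constant perturbation $\tau\in[0,1]$ and constant proximal and penalty parameters $\beta\ge\rho\ge1$. With the best parameters, finding an $\epsilon$-first-order optimal solution takes $\Theta(\epsilon^{-9/4})$ iterations when $g=0$, $\Theta(\epsilon^{-5/2})$ when $g$ is convex, and $\Theta(\epsilon^{-3})$ when $g$ may be nonconvex. For $g=0$, both the quadratic penalty ($\tau=1$) and the classical multiplier update ($\tau=0$) need $\Theta(\epsilon^{-3})$ iterations in this parameter range, so the intermediate choice $\tau=\epsilon^{3/4}$ is polynomially faster than either. The lower bounds come from explicit problems with at most five variables.

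## 1. Introduction.

A perturbed augmented Lagrangian method multiplies the dual variable by $1-\tau$ before each ascent step. The value $\tau=1$ gives a quadratic penalty method, and $\tau=0$ gives the classical multiplier update. We ask how fast the linearized method can be made by choosing $\tau$ and its other two parameters well.

***Related work.*** Hajinezhad and Hong [4] analyzed the perturbation for linear constraints, and Lu [9] analyzed it for nonlinear inequalities. El Bourkhissi, Necoara, Patrinos and Tran-Dinh [2] proposed the method studied here, called LIPAL, with either a Gauss–Newton or a gradient primal step. They state an $\mathcal O(\epsilon^{-3})$ bound under a regularity condition related to that of Sahin et al. [10] and weaker than the linear independence constraint qualification (LICQ). For $\tau=\epsilon^\eta$ their bound is $\mathcal O(\epsilon^{-3-2\eta})$, or $\mathcal O(\epsilon^{-3-\eta})$ under an extra hypothesis on their Lyapunov function [2, Remark 2].

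Faster rates are known for other algorithms or under stronger assumptions. For $g=0$ and uniform LICQ, Liu, Deng, Wang and Wen [8] prove $\mathcal O(\epsilon^{-2})$ with $\tau=0$. For convex $g$, methods with an accelerated inner loop use $\widetilde{\mathcal O}(\epsilon^{-5/2})$ proximal steps. This is due to Kong and Monteiro [6] for linear constraints and to Zuo, Lin, Liu and Xu [11] for regular nonlinear ones. The latter method needs only $\mathcal O(\epsilon^{-2})$ function evaluations.

The closest lower bounds that we know are those of Li, Deng, Hu and Cui [7]. They minimize $f+h\circ\mathcal A$ with $h$ convex and Lipschitz, and obtain $\Theta(\epsilon^{-4})$ and $\Theta(\epsilon^{-3})$ for a family of single-loop methods in two parameter regimes. They reach $\mathcal O(\epsilon^{-5/2})$ by adding dual extrapolation. In their model the multipliers are bounded by the Lipschitz constant of $h$.

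***Drawback of a small perturbation.*** Decreasing $\tau$ allows a smaller penalty, and hence longer steps. However, the regularity condition permits redundant constraints. Part of the multiplier can then accumulate in the null space of the transposed Jacobian, where only the perturbation damps it. We show that this part can become large enough to push the iterates uphill forever.

***Our contribution.*** All results concern Assumptions 1–3 below, which include a Lipschitz $g$ and a feasible start. The complexity bounds are for constant parameters with $\beta\ge\rho\ge1$, a range that contains the parameters allowed by [2, Theorem 1]. The table gives the exact exponent of $1/\epsilon$ after optimizing $\rho$ and $\beta$.

| Problem class | Exponent for $\tau=\epsilon^\eta$, $0\le\eta\le1$ | Best over all $\tau\in[0,1]$ | Attained at |
|---|---|---|---|
| $g=0$, LICQ | $3-\eta$ | $2$ | $\tau\le\epsilon$ |
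| $g=0$ | $\max\{3-\eta,\ 2+\eta/3\}$ | $9/4$ | $\tau=\epsilon^{3/4}$ |
| $g$ convex | $\max\{3-\eta,\ 2+\eta\}$ | $5/2$ | $\tau=\epsilon^{1/2}$ |
| $g$ possibly nonconvex | $3+\eta$ | $3$ | $\tau$ constant |

(i) We construct problems on which the method never approaches stationarity, for explicit ranges of parameters. They give the lower bounds in the table. In particular, replacing LICQ by the regularity condition costs this method a factor of order exactly $\epsilon^{-1/4}$ on smooth problems.

(ii) We prove matching upper bounds. The main step is to bound the null-space part of the multiplier by a discounted path length. For convex $g$, the unmodified single-loop gradient variant attains $\mathcal O(\epsilon^{-5/2})$, without a logarithm or a dual safeguard.

(iii) For nonconvex Lipschitz $g$, we prove the conditional rate $\epsilon^{-3-\eta}$ of [2] without its extra hypothesis and show that it is sharp.

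Our lower bounds are specific to this method. They are not oracle lower bounds.

***Paper organization.*** Sections 2 and 3 describe the problems and the method. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 discusses the regularity condition. The lemmas are proved in the Appendix.

***Basic notation.*** Norms are Euclidean or spectral, $J_F$ is the Jacobian of $F$, and $\partial g$ is the limiting subdifferential. We identify $\mathbb C$ with $\mathbb R^2$, write $\mathrm i$ for the imaginary unit, and set $1/0=\infty$.

## 2. Problem Classes and Assumptions.

We consider
$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+g(x)\quad\text{subject to}\quad F(x)=0,\tag{1}$$
with $F:\mathbb R^n\to\mathbb R^m$ and a given starting point $x^0$. One constant $K\ge1$ bounds all the data.

**Assumption 1.** The maps $f$ and $F$ are differentiable, and $f,\nabla f,F,J_F,g$ are $K$-Lipschitz on $\mathbb R^n$.

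**Assumption 2.** We have $\|F(x)\|\le K\|J_F(x)^TF(x)\|$ whenever $\|F(x)\|\le1/K$.

**Assumption 3.** We have $F(x^0)=0$ and $\phi(x^0)-\inf_{\mathbb R^n}\phi\le K$.

A Lipschitz function has singular subdifferential $\{0\}$. Assumption 2 is therefore the regularity condition of [2, Assumption 2(iii)], imposed near the feasible set.

We use four nested classes, in arbitrary dimensions:

- $\mathcal C_3$ contains all problems satisfying Assumptions 1–3.
- $\mathcal C_2\subset\mathcal C_3$ contains those with $g$ convex.
- $\mathcal C_1\subset\mathcal C_2$ contains those with $g=0$.
- $\mathcal C_0\subset\mathcal C_1$ contains those for which $J_F$ has full row rank at every feasible point.

**Definition 1.** A point $x$ is an *$\epsilon$-first-order optimal solution* if
$$\mathcal R(x):=\max\Big\{\|F(x)\|,\ \inf_{y}\operatorname{dist}\big(-\nabla f(x)-J_F(x)^Ty,\ \partial g(x)\big)\Big\}\le\epsilon .$$

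Our lower bounds thus hold for every choice of multiplier. Our upper bounds use the multiplier that the method computes.

## 3. The Method and Its Complexity.

Write $\theta=1-\tau$, $F_k=F(x^k)$ and $J_k=J_F(x^k)$.

> **Algorithm 1 (LIPAL [2] with zero anchor).** Fix $\tau\in[0,1]$, $\rho,\beta>0$ and $\iota\in\{0,1\}$, and set $y^0=0$. For $k\ge0$, let $\hat y^k=\theta y^k+\rho F_k$ and $H_k=\beta I+\iota\rho J_k^TJ_k$, and compute
> $$x^{k+1}\in\arg\min_x\Big\{g(x)+\langle\nabla f(x^k)+J_k^T\hat y^k,\,x-x^k\rangle+\tfrac12\langle H_k(x-x^k),\,x-x^k\rangle\Big\},\tag{2}$$
> $$y^{k+1}=\theta y^k+\rho F_{k+1}.$$

The choice $\iota=1$ is the Gauss–Newton step of [2], and $\iota=0$ is its gradient variant. Our theorems hold for both.

**Definition 2.** Let $N_p(\epsilon,\tau,\rho,\beta)$ be the supremum of the first index $k$ with $\mathcal R(x^k)\le\epsilon$, taken over all problems in $\mathcal C_p$ and all choices of minimizers in (2). Set
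$$N_p(\epsilon,\tau)=\inf_{\beta\ge\rho\ge1}N_p(\epsilon,\tau,\rho,\beta).$$

We will compare $N_p(\epsilon,\tau)$ with $B_p\epsilon^{-2}$, where
$$\begin{aligned}
B_0&=\max\{1,\tau/\epsilon\},& B_1&=\max\big\{\tau/\epsilon,\ \min\{\tau^{-1/3},\epsilon^{-1}\}\big\},\\
B_2&=\max\big\{\tau/\epsilon,\ \min\{\tau^{-1},\epsilon^{-1}\}\big\},& B_3&=B_0/\tau^2 .
\end{aligned}\tag{3}$$

Put $y^{-1}=0$, $\Delta x^k=x^{k+1}-x^k$, $\Delta y^k=y^{k+1}-y^k$ and $r_k=F_{k+1}-F_k-J_k\Delta x^k$. Then $\|r_k\|\le\frac K2\|\Delta x^k\|^2$. The dual update gives
$$\rho F_{k+1}=\Delta y^k+\tau y^k=\theta\Delta y^k+\tau y^{k+1},\qquad \hat y^k=(1+\theta)y^k-\theta y^{k-1}.\tag{4}$$
By (2), there is $v^{k+1}\in\partial g(x^{k+1})$, with $\|v^{k+1}\|\le K$, such that
$$v^{k+1}+\nabla f(x^k)+J_k^T\hat y^k+H_k\Delta x^k=0.\tag{5}$$

## 4. Convergence Analysis.

Throughout this section, Assumptions 1–3 hold, $\epsilon\le1$ and $\rho\ge1$. The letter $C$ denotes positive constants that depend only on $K$. For a horizon $\ell\ge1$, write
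$$X_\ell^2=\sum_{k=0}^{\ell-1}\|\Delta x^k\|^2,\qquad Y_\ell^2=\sum_{k=0}^{\ell-1}\|\Delta y^k\|^2 .$$

### 4.1. Technical lemmas.

The first lemma records two standard consequences of Assumption 2.

**Lemma 1 (Geometry).** *If $\|F(x)\|\le1/K$, there is a feasible $\bar x$ with $\|x-\bar x\|\le2K\|F(x)\|$. At a feasible point, every nonzero singular value of $J_F$ is at least $1/K$.*

When $\|F_k\|\le1/K$, fix such a point $\bar x^k$ for $x^k$, and let $\Pi_k$ be the orthogonal projector onto the range of $J_F(\bar x^k)$. The next two lemmas follow [2, 9]. Define
$$E_k=\phi(x^k)+\theta\langle y^k,F_k\rangle+\frac\rho2\|F_k\|^2-\frac{\theta\tau}{2\rho}\|y^k\|^2 .$$

**Lemma 2 (Descent).** *If $\beta\ge8K^2\rho$ and $\|\hat y^k\|\le\beta/(4K^2)$, then*
$$E_{k+1}-E_k\le-\frac\beta4\|\Delta x^k\|^2+\frac1\rho\|\Delta y^k\|^2.\tag{6}$$

**Lemma 3 (Termination).** *Let $\beta\ge8K^2\rho$, $\rho\ge6K^2\tau/\epsilon$, $C_*>0$ and $N=\lceil4K^4C_*\beta\epsilon^{-2}\rceil$. Suppose that $\|\hat y^k\|\le\beta/(4K^2)$ and $\|F_{k+1}\|\le1/K$ for all $k<N$, and that $\beta X_N^2+Y_N^2/\rho\le C_*$. Then $\mathcal R(x^k)\le\epsilon$ for some $k\le N$.*

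In the rest of this subsection, $\beta=8K^2\rho$. The matrices
$$G(x)=\big(8K^2I+\iota J_F(x)^TJ_F(x)\big)^{-1},\qquad S(x)=J_F(x)G(x)J_F(x)^T$$
are bounded by $C$ and are $C$-Lipschitz in $x$. Since $G(x^k)=\rho H_k^{-1}$, equation (5) gives
$$y^{k+1}=(I-S(x^k))\hat y^k+e_k,\qquad e_k=-J_kG(x^k)\big(\nabla f(x^k)+v^{k+1}\big)+\rho r_k.\tag{7}$$
We study this recursion by freezing its coefficients, a classical device for slowly varying systems [1].

**Lemma 4 (Frozen recursion).** *There is a nonnegative summable sequence $(a_j)_{j\ge0}$, depending only on $K$, with the following property. Suppose that $\|F_k\|\le1/K$ and $\|x^j-\bar x^k\|\le s(k-j+1)$ for $0\le j\le k$. Let $w_{-1}=w_0=0$ and*
$$w_{j+1}=(I-S(x^j))\hat w_j+u_j,\qquad \hat w_j=(1+\theta)w_j-\theta w_{j-1}\qquad(0\le j\le k).$$
*Then, for $k'\in\{k-1,k,k+1\}$,*
$$\|\Pi_kw_{k'}\|\le\sum_{0\le j<k'}a_{k-j}\big(\|u_j\|+s\|\hat w_j\|\big).$$

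Given $c_0>0$, call a horizon $\ell$ *admissible* if $\|y^j\|\le c_0\rho$ for all $j<\ell$. The horizon $\ell=1$ is always admissible.

**Lemma 5 (Range part of the multiplier).** *There is $Z\ge K$, depending only on $K$, such that the following holds whenever*
$$c_0\le\frac1{2Z},\qquad\rho\ge\frac{2KZ}{c_0}.\tag{8}$$
*If $\ell$ is admissible, then for all $k\le\ell$,*
$$\max\big\{\rho\|F_k\|,\ \rho\|\Delta x^k\|,\ \|\Pi_ky^k\|\big\}\le Z,\qquad\|y^k\|\le2c_0\rho .$$

In particular, for $k<\ell$ we have $\|F_{k+1}\|\le1/K$ and $\|\hat y^k\|\le3c_0\rho\le\beta/(4K^2)$, as Lemmas 2 and 3 require. Now put
$$q_k=\|(I-\Pi_k)y^k\|,\qquad d_k=\|\Delta x^k\|+\|F_k\| .$$

**Lemma 6 (Null-space part of the multiplier).** *If (8) holds and $\ell$ is admissible, then for $k<\ell$,*
$$q_{k+1}\le\theta q_k+Cd_k,\qquad\|(I-\Pi_k)\Delta y^k\|\le\tau q_k+Cd_k.\tag{9}$$

**Lemma 7 (Sums of increments).** *Let (8) hold and let $\ell$ be admissible. The following statements hold, with $C$ independent of $c_0$.*

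*(i) $\frac\beta4X_\ell^2\le C+Y_\ell^2/\rho$.*

*(ii) If $g$ is convex and $\rho\tau\ge1$, then $\|y^k\|\le C$ for $k\le\ell$, and $\tau Y_\ell^2\le C(1+\rho X_\ell^2)$.*

*(iii) If $g=0$ and $\rho$ exceeds a constant depending only on $K$, then $Y_\ell\le C\big(1+c_0\rho X_\ell+\tau\sqrt\ell/\rho\big)$.*

### 4.2. Upper bounds.

**Theorem 1 (Iteration complexity).** *For every $K\ge1$ there is $A\ge1$ such that the following holds for all $\epsilon\in(0,1]$. On $\mathcal C_p$, Algorithm 1 finds an $\epsilon$-first-order optimal solution within $CB_p\epsilon^{-2}$ iterations in each of these cases:*

- *$p\in\{0,1\}$ and $\tau\in[0,1]$, with $\rho=AB_p$ and $\beta=8K^2\rho$;*
- *$p=2$ and $\tau\in[\epsilon,1]$, with $\rho=AB_2$ and $\beta=8K^2\rho$;*
- *$p=3$ and $\tau\in(0,1]$, with $\rho=AB_0$ and $\beta=8K^2\rho/\tau^2$.*

*Proof.* In every case $\rho\ge A\max\{1,\tau/\epsilon\}$. It suffices to verify the hypotheses of Lemma 3 with $C_*$ depending only on $K$. We choose $A$ last, and the constants in this proof do not depend on it.

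**Case $p\in\{0,1\}$.** For admissible $\ell$, Lemma 7(iii) gives
$$Y_\ell^2/\rho\le C\big(1+c_0^2\rho X_\ell^2+\tau^2\ell/\rho^3\big).$$
Fix $c_0\le1/(2Z)$ with $Cc_0^2\le1$, and take $A$ large enough for (8) and Lemma 7(iii). Since $\beta/4\ge2\rho$, Lemma 7(i) yields a constant $C_*$ such that
$$\beta X_\ell^2+Y_\ell^2/\rho\le C_*\quad\text{whenever $\ell$ is admissible and }\tau^2\ell\le\rho^3 .$$
Let $N\le C\rho\epsilon^{-2}$ be the horizon in Lemma 3. For large $A$ we have $\tau^2N\le C\rho^3/A^2\le\rho^3$. It remains to show that $N$ is admissible.

Let $\ell<N$ be admissible. If $p=0$, then $\Pi_\ell=I$, so $\|y^\ell\|\le Z\le c_0\rho$.

If $p=1$, then (4) and $\|y^{k-1}\|\le\rho$ give $d_k\le\|\Delta x^k\|+\|\Delta y^{k-1}\|/\rho+\tau$ for $k<\ell$. Iterating (9) from $q_0=0$ and using the Cauchy–Schwarz inequality, we obtain
$$\|y^\ell\|\le C+C\sqrt{\min\{\ell,1/\tau\}}\,\big(X_\ell+Y_\ell/\rho\big)\le C+C\min\big\{\epsilon^{-1},(\rho\tau)^{-1/2}\big\}.\tag{10}$$
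Either $\rho\ge A/\epsilon$ or $\rho\ge A\tau^{-1/3}$. In both cases the right side of (10) is at most $C\rho/A$, which is at most $c_0\rho$ for large $A$.

Hence $\ell+1$ is admissible for both classes, and induction completes this case.

**Case $p=2$.** Here $\rho\tau\ge A$. Take $c_0=1/(2Z)$. For large $A$, the bound $\|y^\ell\|\le C$ in Lemma 7(ii) shows by induction that every horizon is admissible. Parts (i) and (ii) of that lemma give
$$2\rho X_\ell^2\le C+Y_\ell^2/\rho,\qquad Y_\ell^2/\rho\le\frac CA(1+\rho X_\ell^2).$$
For large $A$, both $\beta X_\ell^2$ and $Y_\ell^2/\rho$ are therefore at most $C$.

**Case $p=3$.** This is the argument of [2], with a bound on the Lyapunov function that is uniform in $\tau$. Suppose that $\|F_k\|\le1/K$ for $k<\ell$. Then $\|\hat y^k\|\le2\rho/\tau\le\beta/(4K^2)$, so (6) holds for these $k$.

We have $\Delta y^k=\theta\Delta y^{k-1}+\rho(F_{k+1}-F_k)$. Convexity of the squared norm gives
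$$\|\Delta y^k\|^2\le\theta\|\Delta y^{k-1}\|^2+\frac{\rho^2K^2}\tau\|\Delta x^k\|^2 .$$
Summing over $k<\ell$ yields
$$\frac{Y_\ell^2}\rho+\frac\theta{\rho\tau}\|\Delta y^{\ell-1}\|^2\le\frac\beta8X_\ell^2 .$$
By (4) and Young's inequality,
$$E_\ell\ge\inf\phi+\frac\rho2\|F_\ell\|^2-\frac\theta{2\rho\tau}\|\Delta y^{\ell-1}\|^2 .$$
Combining these two inequalities with the sum of (6), we get $\frac\rho2\|F_\ell\|^2+\frac\beta8X_\ell^2\le K$. For $A\ge2K^3$ this gives $\|F_\ell\|\le1/K$, so the estimates hold for every $\ell$. Lemma 3 applies with $C_*=9K$. $\square$

## 5. Lower Bounds.

We prescribe an orbit and then build an objective that generates it. Goujaud, Taylor and Dieuleveut [3] use this approach with rotating orbits for the heavy-ball method, and a rotating instance also appears in [7]. Here the orbit must start feasible with zero multiplier, and it must stay nonstationary for every multiplier. We arrange this with an extra variable $z$ that does not enter the constraints.

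### 5.1. Prescribing an orbit.

Fix three smooth functions:

- $\chi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
- $\Psi:\mathbb R\to\mathbb R$ satisfies $0\le\Psi'\le1$, is constant on $(-\infty,-2]$, and is the identity on $[-1,\infty)$.
- $\kappa:\mathbb R^d\to\mathbb R^d$, for each $d\le4$, has compact support and is the identity near $0$.

**Lemma 8 (Interpolation).** *Let $M\ge1$, $0<\gamma\le\mu\le1$ and $0<\delta\le1$. Let $U,\xi:\mathbb R\to\mathbb R^d$ be smooth, with $U(0)=0$,*
$$\|U'\|,\|U''\|\le M\delta,\qquad\|\xi\|,\|\xi'\|,\|\xi''\|\le M\mu .$$
*Define $\alpha(\varphi)=\int_0^\varphi(\langle\xi,U'\rangle-\gamma\delta)$ and*
$$h(u,z)=M\Psi\Big(\frac{\alpha(z/\delta)}M\Big)+\delta\Big\langle\xi(z/\delta),\ \kappa\Big(\frac{u-U(z/\delta)}\delta\Big)\Big\rangle.\tag{11}$$
*Then $\|\nabla h\|\le C_M\mu$, $\|\nabla^2h\|\le C_M\mu/\delta$ and $h(0)-\inf h\le C_M$, where $C_M$ depends only on $M$. Moreover,*
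$$\nabla h\big(U(\varphi),\delta\varphi\big)=\big(\xi(\varphi),-\gamma\big)\quad\text{whenever }\alpha(\varphi)\ge-M.\tag{12}$$

### 5.2. Problems on which the method fails.

**Theorem 2 (Nonconvergence).** *There are absolute constants $K_0\ge1$ and $c>0$ such that the following holds for $K\ge K_0$, $\tau\in[0,1]$, $\rho,\beta\ge1$ and $\iota\in\{0,1\}$. In each case there is a problem, depending on the parameters, whose iterates are unique and satisfy the stated bound for all $k\ge0$.*

*(i) Some problem in $\mathcal C_0$ has $\mathcal R(x^k)\ge\tau/\rho$.*

*(ii) If $\tau\rho\beta^2\le c$, some problem in $\mathcal C_1$ has $\mathcal R(x^k)\ge c/\sqrt{\rho\beta}$.*

*(iii) If $\beta\ge\rho$ and $\tau\beta\le c$, some problem in $\mathcal C_2$ has $\mathcal R(x^k)\ge c/\sqrt{\rho\beta}$.*

*(iv) If $\beta\ge\rho$ and $\tau^2\beta\le c\rho$, some problem in $\mathcal C_3$ has $\mathcal R(x^k)\ge c$.*

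*These problems have at most five variables and satisfy the inequality of Assumption 2 on the whole space.*

*Proof.* In each construction $x=(u,z)$ and $x^0=0$. The variable $z$ enters the problem only through the function $h$ of (11). With $\omega=\gamma/(\beta\delta)$, the intended orbit is
$$x^k=\big(U(k\omega),\ \delta k\omega\big).$$
Wherever (12) holds along this orbit, the $z$-component of (5) is the true identity $\beta\delta\omega=\gamma$. Also $\mathcal R(x^k)\ge\gamma$, because no multiplier affects that component. So we need to check the dual update, the $u$-component of (5), and a lower bound on $\alpha$. Every subproblem will be strongly convex, so (5) determines its solution.

Write $\beta'=\beta+\iota\rho$. For a function $\Gamma$ of $\varphi$, write $\Gamma^\pm=\Gamma(\cdot\pm\omega)$. The notation $\Gamma=O(\lambda)$ means that each derivative of $\Gamma$, including order zero, is bounded by $\lambda$ times a constant depending only on its order. Thus $\Gamma'=O(\lambda)$ implies $\Gamma^+-\Gamma=O(\omega\lambda)$. The constant $M$ will always be absolute, and this determines $K_0$.

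**(i)** Let $u=t\in\mathbb R$, $F=t$, $g=0$ and $f=h$. Take $\gamma=\mu=\delta=1$, so $\omega=1/\beta$. Define
$$U=T=\frac{\chi-\theta\chi^-}\rho,\qquad\xi=-\theta\chi-\rho T-\beta'(T^+-T).$$
Both functions are $O(1)$, since $\beta'\omega/\rho\le2$. Choose $M$ so large that also $\alpha\ge-M$ on $[0,4]$.

The intended orbit, with $y^k=\chi(k\omega)$, satisfies both updates as long as $k\omega\le4$. On this part, $\mathcal R(x^k)\ge1\ge\tau/\rho$. Its last point has $z\ge3$ and $(t,y)=(\tau/\rho,1)$.

For $z\ge3$ and $t=\tau/\rho$, formula (11) gives $\partial_tf=-1$ and $\partial_zf\le0$. Since $\hat y=\theta+\tau=1$, the pair $(t,y)$ never changes again, and $z$ does not decrease. Hence $F_k=\tau/\rho$ from then on.

**(ii)** Fix a smooth odd function $\psi$ with $0\le\psi'\le1$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. Let $u=(s,t)\in\mathbb R^2$, $g=0$, $f=h$ and
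$$F(s,t,z)=\big(\psi(t)e^{\mathrm is},\ t-\psi(t)\big)\in\mathbb C\times\mathbb R.\tag{13}$$
This map has bounded first and second derivatives, and $\|F\|\le|t|$. The only nonzero entry of $J_F^TF$ is the odd function $\psi\psi'+(t-\psi)(1-\psi')$. It equals $t$ on $[0,1]$, is positive on $[1,2]$, and equals $t-\psi(2)$ on $[2,\infty)$, where $\psi(2)<2$. Its modulus is therefore at least a constant times $|t|$, so Assumption 2 holds globally.

*The orbit.* Let $b\le1/10$ be a small absolute constant, fixed below, and suppose that $\tau\rho\beta^2\le b$. Set
$$\mu=\delta=1,\qquad\gamma=\frac b{\sqrt{\rho\beta}},\qquad\omega=\frac\gamma\beta,\qquad R=2\sqrt{\rho\beta}.$$
Then $\omega R=2b/\beta$ and $\tau R\le2\omega$. Consequently
$$\tau\le\omega\le\tfrac1{10},\qquad(1-\theta\cos\omega)R\le(\tau+\omega^2)R\le3\omega.\tag{14}$$
Define
$$Q(\varphi)=R\chi(\varphi/R),\qquad P=\frac{Q^+-\theta Q\cos\omega}{\theta\sin\omega},\qquad\rho T=P-\theta P^-\cos\omega+\theta Q^-\sin\omega.\tag{15}$$
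We have $Q=O(R)$ and $Q'=O(1)$. By (14), $P=O(1)$ and $\rho T=O(\omega R)$. Hence $T=O(b/(\rho\beta))$, with constants independent of $b$. Fix $b$ so that $|T|\le1/(2\rho\beta)$.

Take $U(\varphi)=(\varphi,T(\varphi))$ and
$$y^k=\big((P-\mathrm iQ)(k\omega)\,e^{\mathrm ik\omega},\ 0\big).$$
Both $U(0)$ and $y^0$ vanish. Near this orbit, $F=(te^{\mathrm is},0)$.

*The updates.* The dual update reads
$$P^+-\mathrm iQ^+=\theta(P-\mathrm iQ)e^{-\mathrm i\omega}+\rho T^+ .$$
Its imaginary and real parts are the last two definitions in (15). In the variables $(s,t)$, with all functions evaluated at $k\omega$, we have
$$J_k^T\hat y^k=(-\theta TQ,\ \theta P+\rho T),\qquad H_k=\operatorname{diag}(\beta+\iota\rho T^2,\ \beta').$$
Therefore (5) holds if $\xi=(\xi_s,\xi_t)$ is given by
$$\xi_s=\theta TQ-(\beta+\iota\rho T^2)\omega,\qquad\xi_t=-\theta P-\rho T-\beta'(T^+-T).$$
The preceding estimates give $\xi_s=O(\gamma)$ and $\xi_t=O(1)$, as Lemma 8 requires.

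*The bound on $\alpha$.* Since $T'=O(\gamma)$, we have $\alpha'=\xi_s+\xi_tT'-\gamma=O(\gamma)$. As $\gamma R=2b$, the function $\alpha$ is bounded by an absolute constant on $[0,2R+1]$.

For $\varphi\ge2R+1$, the functions $Q=R$, $P\ge0$ and $T$ are constant, and $\rho T\ge\theta R\sin\omega$. By (14),
$$\theta TQ\ge4\theta^2\beta\sin\omega\ge3\gamma,\qquad(\beta+\iota\rho T^2)\omega\le2\gamma .$$
Thus $\alpha'\ge0$ there. For a large absolute $M$, identity (12) holds for all $\varphi\ge0$. This proves $\mathcal R(x^k)\ge\gamma$ for all $k$.

**(iii) and (iv)** Let $u=(w,t)\in\mathbb C^2$, $F=t$ and $g_0=|t-aw|$, where $a\in(0,1/2]$ is chosen below. In (iii) take $f=h$ and $g=g_0$. In (iv) take $f=0$ and $g=g_0+h$.

*The orbit.* For a new small absolute constant $b\le1$, set
$$\gamma=\mu=\frac{ab}{12},\qquad\delta=\frac b{2\sqrt{\rho\beta}},\qquad\omega=\frac\gamma{\beta\delta}=\frac a6\sqrt{\frac\rho\beta}\le\frac1{12}.$$
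Suppose that $\tau\le\omega$, and define
$$\Lambda(\varphi)=b\chi(\varphi)e^{\mathrm i\varphi},\qquad T=\frac{\Lambda-\theta\Lambda^-}\rho,\qquad W=\frac Ta,\qquad U=(W,T).$$
Then $T=O(b\omega/\rho)$ and $U=O(\delta)$. The sequence $y^k=\Lambda(k\omega)$ satisfies the dual update.

*The primal update.* Along the orbit $t=aw$, so $\partial g_0=\{(-a\nu,\nu):|\nu|\le1\}$ in the variables $(w,t)$. The $t$-component of (5) holds with
$$\nu=-\theta\Lambda-\rho T-\beta'(T^+-T)=-\Lambda^+-(\beta'-\rho)(T^+-T).$$
Since $0\le\beta'-\rho\le\beta$ and $\beta\omega^2/\rho\le1$, we have $\nu=O(b)$. Fix $b$ so that $|\nu|\le1$.

The $w$-component of (5) then requires the $w$-gradient of $h$ to equal $\Xi(k\omega)$, where
$$\Xi=a\nu-\beta(W^+-W)=-a\Lambda^+-\beta''(W^+-W),\qquad\beta''=\beta+a^2(\beta'-\rho)\in[\beta,2\beta].$$
This gradient is evaluated at $x^k$ in (iii) and at $x^{k+1}$ in (iv). Accordingly, take $\xi=(\Xi,0)$ in (iii) and $\xi=(\Xi^-,0)$ in (iv). In both cases $\xi=O(\gamma)$.

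*The bound on $\alpha$.* For $\varphi\ge3$,
$$W=\frac{be^{\mathrm i\varphi}(1-\theta e^{-\mathrm i\omega})}{a\rho},\qquad W'=\mathrm iW,\qquad|W|\le\frac{2b\omega}{a\rho}.$$
The first term of $\Xi$ contributes to $\langle\xi,U'\rangle$ the amount
$$\frac{b^2}\rho(2\theta\cos\omega-1)\sin\omega\ \text{ in (iii)},\qquad\frac{b^2}\rho\,\theta\sin\omega\ \text{ in (iv)}.$$
Both are at least $b^2\omega/(2\rho)$. The contribution of the second term has modulus at most
$$2\beta\omega|W|^2\le\frac{8b^2\omega}{36\rho}\le\frac{b^2\omega}{4\rho}.$$
Finally, $\gamma\delta=b^2\omega/(4\rho)$. Hence $\alpha'\ge0$ on $[3,\infty)$. For an absolute $M$, independent of $a$, identity (12) holds for all $\varphi\ge0$, and
$$\|\nabla^2h\|\le C_M\gamma/\delta=C_M\beta\omega .$$

*The choice of $a$.* In (iii), take $a=1/(2\sqrt{\rho\beta})$. Then $\beta\omega=1/12$, so $\nabla f$ has an absolute Lipschitz constant. The condition $\tau\le\omega$ becomes $\tau\beta\le1/12$, and $\gamma=b/(24\sqrt{\rho\beta})$.

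In (iv), take for $a$ an absolute constant so small that $C_Ma/6\le1/2$. Then $\|\nabla^2h\|\le\beta/2$, so (2) is strongly convex. The condition $\tau\le\omega$ becomes $\tau^2\beta\le a^2\rho/36$, and $\gamma$ is an absolute constant. $\square$

### 5.3. Exact complexity.

**Theorem 3 (Matching bounds).** *There are absolute constants $K_0\ge1$ and $\epsilon_0,c_1>0$ such that the following holds for $K\ge K_0$, $0<\epsilon\le\epsilon_0$, $\tau\in[0,1]$ and either primal step. For $p\in\{0,1,2,3\}$,*
$$N_p(\epsilon,\tau)\ge c_1B_p\epsilon^{-2}.$$
*The bound $N_p(\epsilon,\tau)\le CB_p\epsilon^{-2}$, with $C$ depending only on $K$, holds for $p\in\{0,1,3\}$, and for $p=2$ when $\tau\ge\epsilon$. Consequently, $\inf_{\tau\in[0,1]}N_p(\epsilon,\tau)$ is*
$$\Theta(\epsilon^{-2}),\qquad\Theta(\epsilon^{-9/4}),\qquad\Theta(\epsilon^{-5/2}),\qquad\Theta(\epsilon^{-3})$$
*for $p=0,1,2,3$, respectively.*

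*Proof.* The upper bounds are Theorem 1. For the lower bounds, take $\epsilon_0<\min\{c,1/2\}$, with $c$ from Theorem 2.

First consider $F(t,z)=t$, $g=0$, $f=\Psi(-2\epsilon z)$ and $x^0=0$. This problem lies in $\mathcal C_0$. For $k\le\beta/(4\epsilon^2)$, its iterates are $x^k=(0,2\epsilon k/\beta)$, and $\mathcal R(x^k)=2\epsilon$. Therefore
$$N_p(\epsilon,\tau,\rho,\beta)\ge\frac\beta{4\epsilon^2}.\tag{16}$$

Now suppose that $\beta\ge\rho\ge1$ and $N_p(\epsilon,\tau,\rho,\beta)<\infty$. Theorem 2(i) gives $\rho\ge B_0$. Its other parts give the following.

- If $p=1$, then $\tau\rho\beta^2>c$ or $\sqrt{\rho\beta}\ge c/\epsilon$. Hence $\beta\ge\min\{(c/\tau)^{1/3},c/\epsilon\}$.
- If $p=2$, then $\tau\beta>c$ or $\sqrt{\rho\beta}\ge c/\epsilon$. Hence $\beta\ge c\min\{1/\tau,1/\epsilon\}$.
- If $p=3$, then $\tau^2\beta>c\rho\ge cB_0$.

In each case $\beta$ is at least an absolute constant times $B_p$, and (16) gives the lower bound.

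The minima over $\tau$ of the four quantities in (3) are $1$, $\epsilon^{-1/4}$, $\epsilon^{-1/2}$ and $\epsilon^{-1}$. They are attained at $\tau=\epsilon$, $\epsilon^{3/4}$, $\epsilon^{1/2}$ and $1$, where Theorem 1 applies. $\square$

**Remark 1.** For the gradient step, the restriction $\beta\ge\rho$ loses nothing. Let $\iota=0$, $0<\beta<\rho$ and $\epsilon\le1/2$. Take $F=3t$, $g=0$, $f=\Psi(-t)+\Psi(-2\epsilon z)$ and $x^0=0$. Then
$$y^{k+1}=(1-9\rho/\beta)\hat y^k+e_k,\qquad|e_k|\le3\rho/\beta=y^1 .$$
By (4) and induction, the $y^k$ alternate in sign and $|y^k|\ge ky^1$. Thus $|F_k|\ge3k/\beta$, which exceeds $\epsilon$ for $k>\beta/(4\epsilon^2)$. For smaller $k$, the variable $z$ gives $\mathcal R(x^k)\ge2\epsilon$. So the method never succeeds.

**Remark 2.** The lower bounds of Theorem 3 persist if $\phi$ must have compact level sets. Given a finite horizon, add to $f$ a coercive function that vanishes on a ball containing the iterates up to that horizon in its interior. Its first two derivatives can be bounded by an absolute constant. Those iterates and their residuals do not change.

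## 6. Discussion of the Regularity Condition.

**Origin of the exponent $9/4$.** Near its feasible set, the constraint (13) is $te^{\mathrm is}=0$. It describes the same set as $t=0$ and has the same quadratic penalty. However, the range of its Jacobian rotates as $s$ changes, and each step transfers a little of the multiplier into the orthogonal direction.

Estimate (10) limits the accumulated part to order $1+(\rho\tau)^{-1/2}$. The example in Theorem 2(ii) shows that a size of order $\sqrt{\rho\beta}$ suffices to sustain uphill motion. When $\beta$ is comparable to $\rho$, these sizes meet at $\rho\asymp\tau^{-1/3}$. Feasibility requires $\rho\ge\tau/\epsilon$, and the two requirements balance at $\tau=\epsilon^{3/4}$.

**Size of the multipliers.** In the same example, $\|y^k\|\ge2\sqrt{\rho\beta}$ for all large $k$, while $K$ is absolute. The regularity condition alone therefore does not bound the dual iterates uniformly in the parameters, even for smooth data. Kanzow and Krüger [5] give a different example, with a non-Lipschitz objective, in which a safeguarded method has unbounded multipliers.

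**Dependence on $g$.** We count the Lipschitz constant of $g$ among the data, whereas the multiplier bound in [2, Lemma 3] omits it. Some such dependence is necessary. Take $f=0$, $g(x)=Lx$ and $F(x)=x$ on $\mathbb R$. The Gauss–Newton step gives
$$y^{k+1}=(1-r)\hat y^k-rL,\qquad r=\frac\rho{\beta+\rho}.$$
By the root estimate in the proof of Lemma 4, $y^k\to-L$ and the increments tend to zero. Since $L$ is arbitrary, that bound cannot hold as stated. Our proofs do not use it.

## 7. Conclusions.

Under Assumptions 1–3 and with constant parameters $\beta\ge\rho\ge1$, tuning LIPAL improves its $\epsilon^{-3}$ rate to $\epsilon^{-9/4}$ for $g=0$ and to $\epsilon^{-5/2}$ for convex $g$, and no further. For nonconvex Lipschitz $g$, tuning does not improve the exponent.

We have not determined the complexity for extended-valued $g$, for convex $g$ with $\tau<\epsilon$, for Gauss–Newton steps with $\beta<\rho$, or for parameters that change during the run.

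## Appendix

**Proof of Lemma 1.** Let $\bar x$ minimize the coercive function $\|F(\cdot)\|+\frac1{2K}\|\cdot-x\|$. Then $\|F(\bar x)\|\le\|F(x)\|$ and $\|\bar x-x\|\le2K\|F(x)\|$. If $F(\bar x)\ne0$, optimality gives
$$\|J_F(\bar x)^TF(\bar x)\|\le\frac1{2K}\|F(\bar x)\|,$$
which contradicts Assumption 2.

Next, let $d$ be a unit right singular vector of $J_F$ at a feasible point $\bar x$, with singular value $\sigma>0$. Apply Assumption 2 at $\bar x+td$, divide by $t$, and let $t\downarrow0$. This gives $\sigma\le K\sigma^2$. $\square$

**Proof of Lemma 2.** Compare $x^{k+1}$ with $x^k$ in (2) and use Assumption 1. Replacing $x^k$ by $x^{k+1}$ in $E_k$ changes it by
$$\phi(x^{k+1})-\phi(x^k)+\langle\hat y^k,F_{k+1}-F_k\rangle+\frac\rho2\|F_{k+1}-F_k\|^2\le\frac{K+K\|\hat y^k\|+\rho K^2-\beta}2\|\Delta x^k\|^2 .$$
The hypotheses give $K+K\|\hat y^k\|+\rho K^2\le\beta/2$. By (4), then replacing $y^k$ by $y^{k+1}$ adds exactly $\frac\theta\rho(1-\frac\tau2)\|\Delta y^k\|^2$. $\square$

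**Proof of Lemma 3.** Some $k<N$ satisfies $\beta\|\Delta x^k\|^2+\|\Delta y^k\|^2/\rho\le\epsilon^2/(4K^4\beta)$. For this $k$,
$$\beta\|\Delta x^k\|\le\frac\epsilon2,\qquad\frac{\|\Delta y^k\|}\rho\le\frac\epsilon{2K^2}.$$
Using (5) and $y^{k+1}=\hat y^k+\rho(F_{k+1}-F_k)$, we obtain
$$\|v^{k+1}+\nabla f(x^{k+1})+J_{k+1}^Ty^{k+1}\|\le\big(K+K\|\hat y^k\|+2\rho K^2+\beta\big)\|\Delta x^k\|\le2\beta\|\Delta x^k\|\le\epsilon .$$
In particular, $\|J_{k+1}^Ty^{k+1}\|\le3K$. Assumption 2 and (4) now give
$$\|F_{k+1}\|\le\frac K\rho\big(K\|\Delta y^k\|+3K\tau\big)\le\epsilon.\qquad\square$$

**Proof of Lemma 4.** Let $\bar S=S(\bar x^k)$. This symmetric matrix commutes with $\Pi_k$. By Lemma 1, its eigenvalues on the range of $\Pi_k$ lie in $[1/(9K^4),1/8]$. Write the recursion as
$$w_{j+1}=(I-\bar S)\hat w_j+\bar u_j,\qquad\|\bar u_j\|\le\|u_j\|+Cs(k-j+1)\|\hat w_j\| .$$
For an eigenvalue $r\in(0,1)$, put $\varrho=\sqrt{1-r}$. The corresponding scalar recursion has characteristic polynomial
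$$\lambda^2-\varrho^2(1+\theta)\lambda+\varrho^2\theta .$$
Nonreal roots have modulus $\varrho\sqrt\theta$. Real roots are nonnegative, their mean is at most $\varrho$, and the polynomial takes the value $\varrho^2(1+\theta)(1-\varrho)\ge0$ at $\varrho$. In both cases the roots $\lambda_1,\lambda_2$ have modulus at most $\varrho$.

Put $\zeta=\sqrt{1-1/(9K^4)}$. The response to a unit input after $l$ further steps is $\sum_{i=0}^l\lambda_1^i\lambda_2^{l-i}$, of modulus at most $(l+1)\zeta^l$. In an orthonormal eigenbasis this gives
$$\|\Pi_kw_{k'}\|\le\sum_{0\le j<k'}(k'-j)\zeta^{k'-1-j}\|\bar u_j\| .$$
The claim follows with $a_j=C(j+1)^2\zeta^j$. $\square$

**Proof of Lemma 5.** In this proof, $C$ does not depend on $Z$, $c_0$ or $\rho$. We use induction on $k$. At $k=0$ we have $F_0=0$ and $y^0=0$, and (5) gives $\rho\|\Delta x^0\|\le1$.

Let $1\le k\le\ell$, and assume the claim for smaller indices. Then
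$$\rho\|F_k\|\le\rho\|F_{k-1}\|+K\rho\|\Delta x^{k-1}\|\le2KZ\le c_0\rho .$$
Hence $\|F_k\|\le1/K$ and $\|y^k\|\le2c_0\rho$. Lemma 4 applies to (7) with $s=4K^2Z/\rho$. For $j<k$, condition (8) gives
$$\|e_j\|\le C(1+Z^2/\rho)\le C,\qquad s\|\hat y^j\|\le3sc_0\rho\le6K^2 .$$
So $\|\Pi_ky^{k'}\|\le C$ for $k'\in\{k-1,k\}$. For these two indices,
$$\|J_k^Ty^{k'}\|\le K\|\Pi_ky^{k'}\|+K\|x^k-\bar x^k\|\,\|y^{k'}\|\le C .$$
Assumption 2 now gives $\rho\|F_k\|\le K\|J_k^T(y^k-\theta y^{k-1})\|\le C$. Equations (4) and (5) give $\rho\|\Delta x^k\|\le C$. Choosing $Z\ge K$ larger than these constants closes the induction. $\square$

**Proof of Lemma 6.** The points $x^k,x^{k+1},\bar x^k,\bar x^{k+1}$ are within $Cd_k$ of one another, and $\rho d_k\le2Z$. For $j\in\{k,k+1\}$, Taylor expansion at $\bar x^j$ gives
$$\rho\|(I-\Pi_j)F_{k+1}\|\le C\rho d_k^2\le Cd_k .$$
Since $\Delta y^k=\rho F_{k+1}-\tau y^k$, the case $j=k$ proves the second inequality in (9).

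By Lemmas 1 and 5, $\Pi_ky^k=J_F(\bar x^k)d$ for some vector $d$ with $\|d\|\le KZ$. Therefore
$$\|(I-\Pi_{k+1})\Pi_ky^k\|\le\|(J_F(\bar x^k)-J_F(\bar x^{k+1}))d\|\le Cd_k .$$
The first inequality follows by applying $I-\Pi_{k+1}$ to
$$y^{k+1}=\theta(I-\Pi_k)y^k+\theta\Pi_ky^k+\rho F_{k+1}.\qquad\square$$

**Proof of Lemma 7.** (i) We have $\|y^\ell\|\le\rho$ and $\rho\|F_\ell\|\le Z$. Since $y^\ell=\rho\sum_{j=1}^\ell\theta^{\ell-j}F_j$, we also have $\tau\|y^\ell\|\le Z$. Hence $E_\ell\ge\inf\phi-2Z$. Sum (6) over $k<\ell$ and use $E_0=\phi(x^0)$.

(ii) By (9) and $d_k\le2Z/\rho$, we have $q_k\le C/(\rho\tau)\le C$ for $k\le\ell$. Thus $\|y^k\|\le C$.

We now subtract consecutive optimality conditions, as in [4]. Let $D_k=H_k-\rho J_k^TJ_k$, so that $0\preceq D_k\preceq\beta I$. Equation (5) becomes
$$v^{k+1}+\nabla f(x^k)+J_k^Ty^{k+1}+D_k\Delta x^k=\rho J_k^Tr_k .$$
For $1\le k<\ell$, the bounds $\|y^k\|\le C$ and $\rho\|r_j\|\le C\|\Delta x^j\|$ give
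$$\|v^{k+1}-v^k+J_k^T\Delta y^k+D_k\Delta x^k-D_{k-1}\Delta x^{k-1}\|\le C\big(\|\Delta x^k\|+\|\Delta x^{k-1}\|\big).$$
Take the inner product of the vector on the left with $\Delta x^k$. Convexity gives $\langle v^{k+1}-v^k,\Delta x^k\rangle\ge0$. Since $\rho J_k\Delta x^k=\Delta y^k-\theta\Delta y^{k-1}-\rho r_k$,
$$\langle\Delta y^k,J_k\Delta x^k\rangle\ge\frac\tau\rho\|\Delta y^k\|^2+\frac\theta{2\rho}\big(\|\Delta y^k\|^2-\|\Delta y^{k-1}\|^2\big)-C\|\Delta x^k\|^2 .$$
Since $\|D_k-D_{k-1}\|\le C\rho\|\Delta x^{k-1}\|\le C$,
$$\langle D_k\Delta x^k-D_{k-1}\Delta x^{k-1},\Delta x^k\rangle\ge\tfrac12\langle D_k\Delta x^k,\Delta x^k\rangle-\tfrac12\langle D_{k-1}\Delta x^{k-1},\Delta x^{k-1}\rangle-C\|\Delta x^k\|^2 .$$
Put $V_k=\frac12\langle D_k\Delta x^k,\Delta x^k\rangle+\frac\theta{2\rho}\|\Delta y^k\|^2\ge0$. We have shown that
$$V_k-V_{k-1}+\frac\tau\rho\|\Delta y^k\|^2\le C\big(\|\Delta x^k\|^2+\|\Delta x^{k-1}\|^2\big).$$
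Lemma 5 gives $V_0+\frac\tau\rho\|\Delta y^0\|^2\le C/\rho$. Summation proves the claim.

(iii) Let $\mathcal D=(\sum_{k<\ell}d_k^2)^{1/2}$. By (9) and Young's convolution inequality, $\tau(\sum_{k<\ell}q_k^2)^{1/2}\le C\mathcal D$. It follows that
$$\Big(\sum_{k<\ell}\|(I-\Pi_k)\Delta y^k\|^2\Big)^{1/2}\le C\mathcal D.\tag{17}$$
Also $F_0=0$ and $\rho\|F_{k+1}\|\le\|\Delta y^k\|+\tau(Z+q_k)$. Hence $\mathcal D\le X_\ell+(Y_\ell+\tau Z\sqrt\ell+C\mathcal D)/\rho$. For large $\rho$,
$$\mathcal D\le2X_\ell+\frac2\rho\big(Y_\ell+\tau Z\sqrt\ell\big).\tag{18}$$

For the range part, set $w_j=y^j-y^{j-1}$ for $j\ge0$. By (7), this sequence satisfies the recursion of Lemma 4 with $u_0=e_0$ and
$$u_j=\big(S(x^{j-1})-S(x^j)\big)\hat y^{j-1}+e_j-e_{j-1}\qquad(j\ge1).$$
Because $g=0$, all $v^j$ vanish, so $\|e_j-e_{j-1}\|\le C(\|\Delta x^j\|+\|\Delta x^{j-1}\|)$. Since $c_0\rho\ge1$,
$$\|u_0\|\le C,\qquad\|u_j\|\le Cc_0\rho\big(\|\Delta x^j\|+\|\Delta x^{j-1}\|\big)\qquad(1\le j<\ell).$$
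Apply Lemma 4 for each $k<\ell$, with $k'=k+1$ and $s=C/\rho$. Young's convolution inequality gives
$$\Big(\sum_{k<\ell}\|\Pi_k\Delta y^k\|^2\Big)^{1/2}\le C\big(1+c_0\rho X_\ell+Y_\ell/\rho\big).\tag{19}$$
Add (17) and (19), substitute (18), and absorb the terms $CY_\ell/\rho$ into the left side. $\square$

**Proof of Lemma 8.** We have $|\alpha'|,|\alpha''|\le C_M\mu\delta$. The first term of (11) is therefore bounded below by $-C_M$, has derivative at most $C_M\mu$ in modulus, and has second derivative at most $C_M(\mu^2+\mu/\delta)\le2C_M\mu/\delta$ in modulus.

The second term equals $\mu\delta\,\Gamma(u/\delta,z/\delta)$, where
$$\Gamma(u,\varphi)=\big\langle\xi(\varphi)/\mu,\ \kappa(u-U(\varphi)/\delta)\big\rangle .$$
The function $\Gamma$ and its first two derivatives are bounded by $C_M$. Together with $h(0)=0$, this proves the three bounds.

At $(U(\varphi),\delta\varphi)$ the argument of $\kappa$ is zero. If $\alpha(\varphi)\ge-M$, then $\Psi'(\alpha(\varphi)/M)=1$. Hence
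$$\nabla_uh=\xi,\qquad\partial_zh=\frac{\alpha'-\langle\xi,U'\rangle}\delta=-\gamma.\qquad\square$$
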